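# Minimum Adjustment Sets without Causal Sufficiency

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suna discovers confounders without a causal diagram. Its main theorem says that, while a back-door path is open, some confounder is an unconfounded ancestor of the treatment. That theorem needs every common cause to be observed, and the resulting search can select almost all variables when one would suffice.

We remove both limitations. Consider a linear acyclic model on $n$ observed variables with any pattern of hidden confounding, under a non-degeneracy condition that holds generically. Let $c$ be the size of the largest group of observed variables linked by hidden causes. Whenever an admissible adjustment set exists, we find one of minimum size in time $2^c\,\mathrm{poly}(n)$. The algorithm reads only the covariance matrix and one cumulant tensor of fixed order. It needs no causal order and no bound on degrees or on the number of hidden variables. For an inclusion-minimal set, only the treatment's own group enters the exponent. The exponential dependence on $c$ is necessary under the randomized exponential time hypothesis. Searches based on residual independence tests need $\Omega(2^n)$ tests on instances that we solve in polynomial time.

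## 1 INTRODUCTION

To estimate the effect of a treatment $T$ on an outcome $O$ from observational data, an analyst must decide which variables to adjust for. A data repository offers many candidates and rarely comes with a causal diagram. Omitting a common cause biases the estimate, and so can including a mediator or a collider.

Liu, Xia, Alabi and Wu [11] pose the problem of finding a smallest admissible adjustment set in this setting. Their system, Suna, rests on their Theorem 6.1: if a set $\mathbf Z$ of non-descendants of $T$ leaves a non-causal path open, then some confounder is an ancestor of $T$ that is unconfounded with $T$ given $\mathbf Z$. In a linear non-Gaussian acyclic model (LiNGAM), a test on two regression residuals detects such ancestors.

This gives no guarantee on the size of the output. It also assumes *causal sufficiency*, whose relaxation is left open in [11]. That assumption is demanding for repositories, since the columns of a table may share unrecorded causes, such as the way they were collected.

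We solve the minimum-size problem with hidden variables. The obstacle is that cumulants of fixed order need not determine which of two confounded variables causes the other. We therefore cannot learn the diagram and then apply a graph algorithm. Our algorithm instead deletes variables that provably belong to no minimal adjustment set. Each deletion is justified by a computation within one *district*, a maximal group of variables linked by hidden causes. When no deletion applies, the remaining information reduces the problem to a vertex cut.

Our contributions are:

- We compute a graph whose minimal separators are exactly the minimal admissible sets, in time exponential only in the district size (Theorem 5.1).
- We find one minimal admissible set in time exponential only in the size of the treatment's district. If $T$ shares no hidden cause with another variable, this time is polynomial however the other variables are confounded.
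- We prove a matching conditional lower bound (Theorem 6.1 below) and an unconditional exponential separation from residual independence tests (Theorem 6.2).

## 2 RELATED WORK

**Confounder Discovery.** For a known diagram, minimum adjustment sets are vertex cuts [21]. For an unknown LiNGAM with hidden variables, Entner, Hoyer and Spirtes [7] test a proposed set of pretreatment covariates; searching exhaustively with their test takes exponentially many calls. Liu et al. [12] give a local nonparametric method that assumes neither pretreatment nor causal sufficiency. Methods based on conditional independence are limited to what the Markov equivalence class determines. The models in our Theorem 6.2 have no conditional independences among observed variables.

**Causal Discovery.** BANG [22] searches over candidate parent sets and excludes *bows*, which are pairs joined by both a causal edge and a hidden cause. With bows, ancestral relations can be identified by overcomplete independent component analysis [15] or by higher cumulants [2, 3, 16]. The cumulant order in the latter methods grows with the number of hidden confounders, whereas ours is fixed. Those works already give identifiability from the full distribution, and our contribution concerns the information and time required.

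We borrow recursive deletion from L-MARVEL [1]. Its number of independence tests is exponential in the size of a district *together with its parents*, which is necessary for such tests [1]. That quantity can be of order $n$ when every district is a singleton. Our deletion criterion is different, and parents do not enter our exponent.

**Subspace Decompositions.** Isolating the equations of a district is a linear form of the factorization of Tian and Pearl [20]. Dai et al. [5] apply independent subspace analysis [19] to marginals of a causally sufficient model. We compute such decompositions through Harrison's center [9], in its version for several forms [8]. As in ICA-LiNGAM [17], acyclicity matches the components to variables.

## 3 BACKGROUND

**Causal Diagrams.** A diagram $\mathcal G$ on the $n$ observed variables $V$ has directed edges, which form no cycle, and bidirected edges $x\leftrightarrow y$, which represent hidden common causes. The ancestors $\mathrm{An}(S)$ and descendants $\mathrm{De}(S)$ include $S$. The *family* of $S$ is $\mathrm{Fa}(S)=S\cup\mathrm{Pa}(S)$. A nonempty set is *linked* if its own bidirected edges connect it. The *components* of $S$ are its maximal linked subsets. The *districts* are the components of the whole vertex set.

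**Walks and Projections.** A walk may repeat vertices and edges. An interior occurrence of a vertex is a *collider* if both incident edges have arrowheads there. A *$U$-walk* has all its colliders in $U$ and all its interior non-colliders outside $U$. Two vertices outside $U$ are *separated* by $U$ if no $U$-walk joins them. This is the standard walk form of m-separation.

For $W\subseteq V$, the projection $\mathcal G_W$ joins distinct $x,y\in W$ by an edge whenever $\mathcal G$ has a collider-free walk between them with interior outside $W$. The edge has the same end marks as the walk. Projection preserves ancestry and can be done in stages.

**Admissible Sets.** As in [11], a set $\mathbf Z\subseteq V\setminus\{T,O\}$ is *admissible* if it avoids $\mathrm{De}(T)$ and separates $T$ from $O$ in $\mathcal G_{\underline T}$, the diagram with the directed edges out of $T$ removed.

**Linear Models.** A linear model on $\mathcal G$ is a system $X=BX+\epsilon$, with $B_{xy}=0$ unless $y\to x$. The errors are centered and have positive definite covariance. The vectors $\epsilon_I$ and $\epsilon_J$ are independent whenever $I$ and $J$ are disjoint and no bidirected edge joins them. This includes every LiNGAM with hidden variables. It also allows hidden causes to act nonlinearly on the errors.

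Substituting out the variables outside $W$ gives
$$X_W=B^WX_W+\epsilon^W .$$
Here $\epsilon^W_x$ is $\epsilon_x$ plus a combination of errors of vertices outside $W$ that reach $x$ by directed paths through $V\setminus W$. Hence this is a linear model on $\mathcal G_W$.

**Centers.** Fix an integer $d\ge3$, and assume finite $d$-th moments. One may take $d=3$ for skewed noise and $d=4$ for uniform noise. The *center* $\mathsf{Cen}(Y)$ of a random vector $Y$ is the space of matrices $M$ such that
$$\mathrm{cum}\big((MY)_i,Y_j,Y_{k_3},\dots,Y_{k_r}\big)=\mathrm{cum}\big(Y_i,(MY)_j,Y_{k_3},\dots,Y_{k_r}\big)\tag{1}$$
for $r\in\{2,d\}$ and all indices. These equations are linear in $M$.

We call $Y$ *rigid* if its center contains only scalar matrices and no $u\neq0$ has $\mathrm{cum}(u^\top Y,Y_{k_2},\dots,Y_{k_d})=0$ for all indices. For invertible $L$, multilinearity gives $\mathsf{Cen}(LY)=L\,\mathsf{Cen}(Y)L^{-1}$. Rigidity is therefore invariant under changes of basis.

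## 4 PROBLEM DEFINITION

**Problem Formulation.** Let $\mathbf Z$ be a set already chosen, possibly empty, and put $Q=\mathbf Z\cup\{T,O\}$. A *completion* of $\mathbf Z$ is a set $\mathbf C\subseteq V\setminus Q$ such that $\mathbf Z\cup\mathbf C$ is admissible.

**Problem 1.** *Given $T,O,\mathbf Z$ and the exact cumulants of $X$ of orders $2$ and $d$, find a completion of minimum size. The diagram is unknown.*

**Assumptions.** We assume that the problem has a solution and that the model is *regular*. This means that for every $W\subseteq V$:

- **(R1)** $B^W_{xy}\ne0$ whenever $y\to x$ in $\mathcal G_W$.
- **(R2)** $\epsilon^W_K$ is rigid whenever $K$ is linked in $\mathcal G_W$.

Regularity plays the role of faithfulness, and it excludes no diagram.

**Proposition 4.1.** *Fix any DAG on observed and hidden variables. A LiNGAM on it is regular unless its edge weights, noise variances and $d$-th noise cumulants lie in a proper algebraic subset.*

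The proof is in Appendix B. Running times count arithmetic operations, and the polynomial factors depend on $d$. For rational inputs the same bounds hold in bit operations, with polynomials in the input length.

## 5 CAUSAL CONFOUNDER DISCOVERY

We first show where the search for unconfounded ancestors falls short. We then state the main theorem and describe the algorithm.

### 5.1 Baseline

**Example 1.** *Let each of $Z_1,\dots,Z_m$ point to $Z_0$ and $T$, and add $Z_0\to T$, $Z_0\to O$ and $T\to O$. The set $\{Z_0\}$ is admissible, and every admissible set contains it. But $Z_0$ is confounded with $T$ until all of $Z_1,\dots,Z_m$ have been chosen. A search that adds unconfounded ancestors must select all $n-2$ covariates.*

**Example 2.** *Let a hidden variable point to $Z_1$, $Z_2$ and $O$, and add $Z_1\to T\leftarrow Z_2$ and $T\to O$. The set $\{Z_1,Z_2\}$ is admissible and the empty set is not. Each $Z_i$ is confounded with $T$ through the other. Thus the theorem of [11] fails for the observed variables once a single variable is hidden.*

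### 5.2 The Main Theorem

Let $c_T$ be the size of the district of $T$ in $\mathcal G$. From now on, let $c$ be the largest size of a district of $\mathcal G$ that meets $\mathrm{An}(Q)$. The algorithm is given neither number.

**Theorem 5.1.** *Fix $d\geq 3$. Consider a regular linear model on any diagram, a query $(T,O)$, and a set $\mathbf Z$ that has a completion. From the cumulants of orders $2$ and $d$, a deterministic algorithm computes:*

1. *an inclusion-minimal completion, in time $2^{c_T}\mathrm{poly}(n)$;*
2. *an undirected graph $H$ whose inclusion-minimal $T$–$O$ vertex separators are exactly the inclusion-minimal completions, in time $2^{c}\,\mathrm{poly}(n)$.*

*In particular, a completion of minimum size, or of minimum total cost for given nonnegative costs, can be found in time $2^c\,\mathrm{poly}(n)$.*

*If it is known that no variable in $V\setminus\{T,O\}$ descends from $T$, the existence of a completion need not be assumed. It can then be decided in time $2^{c_T}\mathrm{poly}(n)$.*

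We defer the proof to Appendix A. Like the theorem of [11], this supplies a next variable whenever $\mathbf Z$ is not admissible. Here the choice is optimal: adding any member of a minimum completion lowers the number of variables still needed by one. Causal sufficiency is the case $c=1$, and the time remains polynomial for $c=O(\log n)$. If hidden causes act only within individual tables, $c$ is at most the width of a table.

### 5.3 Algorithm

The algorithm keeps a set $W$ of surviving variables and works in the unknown projection $\mathcal G_W$.

*5.3.1 Probes.* Let $D$ be a union of districts of $\mathcal G_W$, let $S\subseteq D$, and put $W'=S\cup(W\setminus D)$. Define
$$\mathsf{probe}(W,D,S)=\{(K,\mathrm{Fa}(K)) : K\text{ is a component of }S\},$$
with components and families taken in $\mathcal G_{W'}$.

**Lemma 5.2.** *In a regular model, every probe can be computed in polynomial time.*

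The proof is in Appendix B. The call $\mathsf{probe}(W,W,W)$ returns the districts of $\mathcal G_W$ and their families. It does not return the directed edges inside a district.

For $v$ in a district $D$, let $R(v)$ be the set of vertices outside $D$ that $v$ reaches by a directed path with interior outside $D$. Then $x\in R(v)$ exactly when $v\to x$ in $\mathcal G_{D\cup\{x\}}$. The call $\mathsf{probe}(W,W\setminus D,\{x\})$ decides this.

*5.3.2 Deletion Rules.* Call $v\in D$ *inert* if, for every $S\subseteq D\setminus\{v\}$ and every $(K,F)\in\mathsf{probe}(W,D,S)$, some $(K',F')\in\mathsf{probe}(W,D,S\cup\{v\})$ has $K\subseteq K'$ and $F\subseteq F'$. Informally, observing $v$ never splits a component or cuts it off from a parent. We use two rules for a district $D$.

- **Rule 1.** If $v\in D$ and $R(v)$ is nonempty and disjoint from $\mathrm{Pa}(D)\cup Q$, delete $R(v)$.
- **Rule 2.** If $v\in D\setminus Q$ is inert and $R(v)=\emptyset$, delete $v$.

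Rule 2 may delete a true ancestor of $T$ or $O$. The main step of the proof shows that it still preserves every minimal completion.

*5.3.3 Selection.* Algorithm 1 begins with the district of $T$ and then follows parents. The set $A$ is the union of the finished districts. Parents and families refer to the current $\mathcal G_W$.

**Algorithm 1** Confounder Discovery by Deletion

```
1:  W ← V;  A ← ∅
2:  while (Q ∪ Pa(A)) \ A is nonempty do
3:      choose q in this set, with q = T in the first round
4:      while Rule 1 or Rule 2 applies to the district of q do
5:          apply it to W
6:      D ← district of q;  A ← A ∪ D
7:      if q = T then  C₁ ← Fa(D) \ Q;  N ← R(T)
8:  H ← empty graph on A
9:  for each district D ⊆ A do
10:     make Fa(D) a clique of H, leaving out T unless T ∈ D
11: remove Z from H and merge the vertices of N ∩ A into O
12: return H
```

For part 1 of the theorem we stop after the first round. We then drop members of $\mathbf C_1$ one at a time, as long as it remains a completion.

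## 6 LOWER BOUNDS

The exponent in Theorem 5.1 is optimal up to a constant factor, even if any admissible set is accepted.

**Theorem 6.1.** *Fix $d\ge3$ and $\alpha>0$. Suppose an algorithm finds an admissible set in time $2^{\alpha c}$ times a polynomial in the input length, given the rational cumulants up to order $d$ of any regular LiNGAM with hidden variables that has such a set. Then Subset Sum on $m$ integers has a randomized algorithm with time $2^{\alpha m}$ times a polynomial.*

The randomized exponential time hypothesis rules this out for some $\alpha>0$, by sparsification [10] and the standard linear-size reduction from 3-SAT to Subset Sum. Since $c_T\le c$, the bound covers both parts of Theorem 5.1.

A *residual test* chooses two least-squares residuals, each of one observed variable on any set of others, and learns whether they are independent. This includes the population tests of [7] and [11].

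**Theorem 6.2.** *There is a family of regular LiNGAMs with one hidden variable, $c_T=1$ and a unique admissible set, on which any randomized algorithm that uses only residual tests needs $\Omega(2^n)$ tests to find that set with probability $2/3$.*

Theorem 5.1(1) solves this family in polynomial time. Both lower bounds are proved in Appendix C.

## 7 CONCLUSIONS

Minimum adjustment sets can be discovered from cumulants of fixed order without causal sufficiency. District size governs the worst-case cost, while degrees and the number of hidden variables need no bound.

**Discussion.** Our results concern exact cumulants, and we give no finite-sample guarantee. The probes use joint cumulants of all variables, so their polynomial cost is well above that of one pass of Suna. Stable numerical probes, and their evaluation over factorized joins, are natural next steps.

## A ON DELETING VARIABLES

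### A.1 Admissibility through Families

For $U\supseteq\{T,O\}$, a *bad walk for $U$* is a $U$-walk from $T$ to $O$ that starts with an arrowhead at $T$.

**Lemma A.1.** *Let $\mathbf Z'\subseteq V\setminus\{T,O\}$ avoid $\mathrm{De}(T)$, and put $U=\mathbf Z'\cup\{T,O\}$. The following are equivalent:*

1. *$\mathbf Z'$ is not admissible.*
2. *There is a bad walk for $U$.*
3. *In $\mathcal G_U$, the family of the district of $T$ contains $O$.*

*Proof.* Take either a bad walk or a $\mathbf Z'$-walk from $T$ to $O$ in $\mathcal G_{\underline T}$. Keep the part from the last occurrence of $T$ to the next occurrence of $O$. It starts with an arrowhead at $T$ and is a walk of both kinds. So (1) and (2) are equivalent.

Split a bad walk at its colliders, and discard the segments whose ends coincide. The other segments project to a walk from $T$ to $O$ in $\mathcal G_U$. Its edges are bidirected, except that the last may point out of $O$. This gives (3). Expanding the edges of such a walk gives the converse. □

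By (3), admissibility is the same in $\mathcal G$ and in any $\mathcal G_W$ with $W\supseteq U$. Below we work in $\mathcal G_W$, where $W\supseteq Q$.

### A.2 Deletions Preserve Completions

**Lemma A.2.** *Let $R\subseteq W\setminus Q$ contain all children of its members. If $\mathbf C\subseteq W$ is a completion, so is $\mathbf C\setminus R$.*

*Proof.* A collider-free walk consists of ancestors of its ends. It therefore avoids $R$ if its ends do. For $U=Q\cup\mathbf C$, it follows that $\mathcal G_{U\setminus R}$ is an induced subgraph of $\mathcal G_U$. Apply Lemma A.1(3). □

The set deleted by Rule 1 has no child in $D$, so it contains all children of its members. Lemma A.2 thus covers Rule 1.

**Lemma A.3.** *Suppose Rule 2 applies to $v\in D$. If $\mathbf C\subseteq W$ is a completion, so is $\mathbf C\setminus\{v\}$.*

*Proof.* Assume $v\in\mathbf C$, and put $U=(Q\cup\mathbf C)\setminus\{v\}$ and $E=W\setminus D$. We turn any bad walk for $U$ into a bad walk for $U\cup\{v\}$.

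Call an edge *internal* if it has an arrowhead in $D$. Since $D$ is a district, internal edges have no arrowhead in $E$. Cut the walk at every interior occurrence of a vertex, except where a vertex of $D$ lies between two internal edges. This leaves single non-internal edges and *pieces*, which consist of internal edges and have their interior in $D$.

Consider a cut point at an end of a piece. If it lies in $E$, every internal edge has a tail there. If it lies in $D$, the adjacent non-internal edge has a tail there. So it is a non-collider and lies outside $U$. It stays a non-collider when pieces are replaced by other nonempty walks of internal edges.

Since $v\notin Q$ and $v$ has no child in $E$, it occurs only in the interiors of pieces. It therefore suffices to replace each piece by a $(U\cup\{v\})$-walk of internal edges with the same ends, keeping the initial arrowhead at $T$. Let the piece run from $x$ to $y$.

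*Case 1: $x=y\in D$.* At least one end is a cut point, since $T\neq O$. Hence $x\notin U$, so both ends are cut points. Both adjacent edges have tails at $x$, and we can simply remove the piece.

*Case 2: $x=y\in E$.* Put $S=U\cap D$. The piece has tails at both ends, so it has a collider. The first collider lies in $S$ and is a child of $x$ in $\mathcal G_{S\cup E}$. By inertness, $x$ has a child $k\in S\cup\{v\}$ in $\mathcal G_{S\cup\{v\}\cup E}$. Follow a corresponding directed path from $x$ to $k$, and return along it. The interior of that path lies in $D\setminus(U\cup\{v\})$, as required.

*Case 3: $x\ne y$.* Trim the piece to the part from its last $x$ to the next $y$. If the piece starts the whole walk, the arrowhead at $T$ survives, because interior occurrences of $T\in U$ are colliders.

Put $S=(U\cup\{x,y\})\cap D$, so that $v\notin S$. The colliders of the trimmed piece lie in $S$, and its interior non-colliders lie in $D\setminus S$. Split it at the colliders and project to $\mathcal G_{S\cup E}$. The colliders, together with those ends that carry arrowheads, form a nonempty linked subset of $S$. Let $K$ be the component containing it. Then $x,y\in\mathrm{Fa}(K)$, and $x\in K$ if the trimmed piece has an arrowhead at $x$.

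By inertness, some component $K'\supseteq K$ of $S\cup\{v\}$ has $x,y\in\mathrm{Fa}(K')$ in $\mathcal G_{S\cup\{v\}\cup E}$. Let $x'=x$ if $x\in K'$, and otherwise let $x'$ be a child of $x$ in $K'$. Define $y'$ likewise. Join $x'$ to $y'$ by a simple bidirected path in $K'$, and add $x\to x'$ and $y'\leftarrow y$ where needed.

This path has all its arrowheads in $D$, including one at $x$ if $x\in K$. Its interior vertices are colliders in $K'\setminus\{x,y\}\subseteq U\cup\{v\}$. Expand its edges into collider-free walks of $\mathcal G_W$. The new vertices lie in $D\setminus(S\cup\{v\})$, hence outside $U\cup\{v\}$, and all edges are internal. This is the required replacement. □

### A.3 Finished Districts

**Lemma A.4.** *If neither rule applies to a district $D$, then $D\subseteq\mathrm{An}(Q)$.*

*Proof.* Otherwise let $v$ be the last vertex of $D\setminus\mathrm{An}(Q)$ in a topological order. Its proper descendants lie outside $\mathrm{An}(Q)$, and so outside $D$. Thus they form $R(v)$, which avoids $Q$ and $\mathrm{Pa}(D)$. If $R(v)\ne\emptyset$, Rule 1 applies. Otherwise $v$ has no children, and projecting it out of any projection leaves an induced subgraph. Then $v$ is inert and Rule 2 applies. □

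**Lemma A.5.** *Let $D$ be the district of $T$, and suppose $D\subseteq\mathrm{An}(Q)$.*

1. *If $W$ contains a completion, then $O\notin\mathrm{Fa}(D)$ and $\mathrm{Fa}(D)\cap\mathrm{De}(T)=\{T\}$.*
2. *If $O\notin\mathrm{Fa}(D)$, there is no bad walk for $Q\cup\mathrm{Fa}(D)$.*

*Proof.* (1) Let $\mathbf C$ be a completion and $U=Q\cup\mathbf C$. If $O\in\mathrm{Fa}(D)$, take a bidirected path in $D$ from $T$ to $O$. If there is none, take one to a child of $O$ and append the edge from $O$.

If instead $D$ contains a proper descendant $x$ of $T$, then $x$ is an ancestor of neither $T$ nor $\mathbf Z$. So it is an ancestor of $O$. Take a bidirected path from $T$ to $x$, followed by a directed path to $O$.

In both cases the walk starts with an arrowhead at $T$. Its interior non-colliders lie outside $U$, and its colliders lie in $D\subseteq\mathrm{An}(U)$. At each collider outside $U$, insert a shortest directed path to $U$ and its reversal. The result is a bad walk for $U$, a contradiction. Finally, a descendant of $T$ in $\mathrm{Pa}(D)$ would give a proper descendant of $T$ in $D$.

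(2) Interior vertices of a bad walk that lie in $D$ must be colliders. Starting at $T$, the walk therefore follows bidirected edges of $D$ until it ends or steps to a parent of $D$. It meets that parent with a tail, so it must end there. Hence it ends in $\mathrm{Fa}(D)$, which excludes $O$. □

### A.4 Proof of Theorem 5.1

*Invariants and time.* We claim that $A$ is always a union of districts of $\mathcal G_W$ inside $\mathrm{An}(Q)$. Rule 1 deletes only non-ancestors of $Q$ and leaves an induced subgraph. Rule 2 creates only edges whose arrowheads lie in the current district. So neither rule merges districts or changes a finished one. Lemma A.4 then gives the claim.

The vertex $q$ is never deleted, because it lies in the current district and either belongs to $Q$ or has a child in $A$. It is also an ancestor of $Q$. Hence each district examined has size at most $c$, and at most $c_T$ in the first round.

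There are at most $n$ rounds and $n$ deletions. Checking both rules on $D$ takes at most $2^{|D|}+n+1$ probes. Lemma 5.2 gives the time bounds. By Lemmas A.2 and A.3, if $\mathbf C$ is any completion, then $\mathbf C\cap W$ is a completion throughout the run.

*The separation criterion.* We use Richardson's augmentation theorem [14] in the following form. Take the subgraph of a diagram induced by $\mathrm{An}(\mathbf Z'\cup\{T,O\})$, and make the family of each of its districts an undirected clique. Then $\mathbf Z'$ separates $T$ from $O$ in the diagram if and only if it does so in this undirected graph.

Apply this to $(\mathcal G_W)_{\underline T}$ and $\mathbf Z'=\mathbf Z\cup\mathbf C$, where
$$\mathbf C\subseteq\mathrm{An}(Q)\setminus(Q\cup\mathrm{De}(T)).\tag{2}$$
The ancestral set is always $\mathrm{An}(Q)$. Among the sets (2), being a completion is therefore separation in one fixed undirected graph. In particular, it is preserved under taking supersets.

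*Part 1.* By Lemmas A.4 and A.5, $\mathbf C_1$ is a completion, and it satisfies (2). Each of its subsets can be tested with one probe, by Lemma A.1(3). Because supersets preserve the property, dropping single elements until none can be dropped gives an inclusion-minimal completion.

*Part 2.* After the first round, the district of $T$ contains no proper descendant of $T$. So $N$ is exactly the set of surviving proper descendants. At termination, $A$ contains $Q$ and its own parents, so $A=\mathrm{An}(Q)$. Lemma A.2 with $R=W\setminus A$ shows that every minimal completion lies in $A$, and hence satisfies (2).

Lines 8–10 construct the fixed undirected graph above. Each vertex of $N\cap A$ has a directed path to $O$ within $N\cap A$, and no completion may contain such a vertex. Merging these vertices into $O$ and removing $\mathbf Z$ therefore leaves a graph whose separators are exactly the completions satisfying (2). Its minimal separators are the minimal completions. A minimum-cost separator is found by maximum flow.

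*Deciding existence.* Suppose no covariate descends from $T$, and run the first round. If $O\in\mathrm{Fa}(D)$, no completion exists, by Lemma A.5(1) and the preservation of completions. Otherwise $\mathbf C_1$ is a completion, by Lemma A.5(2). □

## B PROBES FROM CUMULANTS

**Lemma B.1.** *In a regular model, let $S\subseteq W$, $L=(I-B^W_{SS})^{-1}$ and $Y=L\epsilon^W_S$. Given the matrix $\Gamma$ with $Y=\Gamma X_W$, one can compute the components of $S$ in $\mathcal G_W$ and their families in polynomial time.*

*Proof.* Write $\epsilon=\epsilon^W_S$. A joint cumulant of its coordinates vanishes if it involves two different components. Let $M\in\mathsf{Cen}(\epsilon)$. In (1), take $r=d$, with $i$ in a component $K$ and all other indices in a different component $K'$. The right side vanishes, since it involves both $\epsilon_i$ and $\epsilon_{k_3}$. Thus
$$\mathrm{cum}\Big(\sum_{l\in K'}M_{il}\epsilon_l,\ \epsilon_j,\epsilon_{k_3},\dots,\epsilon_{k_d}\Big)=0$$
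for all indices in $K'$. By (R2), $M_{il}=0$ for $l\in K'$.

So $M$ is block diagonal. Each block lies in $\mathsf{Cen}(\epsilon_K)$ and is scalar by (R2). Conversely, the coordinate projection $\Pi_K$ onto a component satisfies (1). Therefore $\mathsf{Cen}(Y)$ is spanned by the matrices
$$P_K=L\,\Pi_KL^{-1}.$$

In a topological order $L$ is unit triangular, so the diagonal of $P_K$ is the indicator of $K$. Solve (1) for $Y$. Two vertices lie in the same component exactly when their diagonal entries agree in every solution. The matrix $P_K$ is then the unique solution with diagonal $\mathbf 1_K$. Finally,
$$P_K\Gamma=L\,\Pi_K\,(I-B^W)_{S,W}.$$
By (R1), the nonzero columns of this matrix are those of $\mathrm{Fa}(K)$. □

*Proof of Lemma 5.2.* First apply Lemma B.1 with $S=W$ and $\Gamma=I$. The sum of the $P_K$ over the districts in $D$ has the same row space as $(I-B^W)_{D,W}$. Since $I-B^W_{DD}$ is invertible, this space has a unique basis matrix $\Gamma$ whose columns in $D$ form the identity. Compute it.

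Now let $W'=S\cup(W\setminus D)$. Passing from $W$ to $W'$ substitutes out only variables of $D$. So each $\epsilon^{W'}_x$ with $x\in S$ is a combination of $\epsilon^W_D$. Its coefficient vector on $X_W$ thus lies in the row space of $\Gamma$ and vanishes on $D\setminus S$. Comparing the columns in $D$ gives
$$\epsilon^{W'}_S=(I-B^{W'}_{SS})\,\Gamma_{S,W'}X_{W'}.$$
Hence $\Gamma_{S,W'}$ is the matrix that Lemma B.1 requires for $S\subseteq W'$. Each probe is obtained from the input by a fixed number of stages of linear algebra of polynomial size. □

**Lemma B.2.** *Let $Y_1,\dots,Y_k$ be linear combinations of independent sources, where each $Y_i$ contains, with coefficient one, a source that occurs in no other coordinate. Suppose the graph of nonzero covariances is connected. Then $Y$ is rigid outside the zero set of a nonzero polynomial of degree at most $2k^2$ in the $d$-th cumulants of the sources.*

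*Proof.* Rigidity says that system (1) has rank $k^2-1$, the largest possible, and that a second linear system has rank $k$. The entries of both systems are affine in the $d$-th cumulants. It suffices to find one formal assignment that attains both ranks, and then to multiply two nonvanishing minors.

Assign cumulant one to the $k$ private sources and zero to all others. The $d$-th cumulant tensor of $Y$ is then the unit diagonal tensor, which gives the second rank. Equation (1) with $i\ne j=k_3=\dots=k_d$ gives $M_{ij}=0$. With $r=2$ it gives $(M_{ii}-M_{jj})\,\mathrm{Cov}(Y_i,Y_j)=0$. By connectedness, $M$ is scalar. □

*Proof of Proposition 4.1.* Set all edge weights and noise variances to one. Then $B^W_{xy}$ counts directed paths, so (R1) holds. Each $\epsilon^W_x$ contains the noise of $x$ as a private source. Its covariance with $\epsilon^W_y$ is positive whenever $x\leftrightarrow y$ in $\mathcal G_W$. So Lemma B.2 applies to each linked set. Its minors and the coefficients in (R1) are thus nonzero polynomials in all the parameters, and there are finitely many of them. □

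## C PROOFS OF THE LOWER BOUNDS

### C.1 Proof of Theorem 6.1

*A unique solution.* Take positive integers $w_1,\dots,w_m$ and a positive target $t$. Draw $r_i$ uniformly from $\{1,\dots,2m\}$. Replace $w_i$ by $(2m^2+1)w_i+r_i$, and try each target $(2m^2+1)t+\rho$ with $0\le\rho\le2m^2$.

If the original instance is solvable, the isolation lemma [13] says that its solution of least $r$-weight is unique with probability at least $1/2$. One of the new instances then has exactly one solution. We impose a time limit on each run and verify its output. So it suffices to handle an instance $(w,t)$ with a unique solution $S$.

*The input cumulants.* Let $g,e,s_i,u_i$ be independent centered sources with variance one and zero cumulants of orders strictly between $2$ and $d$. Their $d$-th cumulants will be chosen in $(0,\eta]$, for a small rational $\eta$ depending only on $d$.

Such laws exist. A sequence of moments of orders $0,\dots,2d$ with positive definite Hankel matrix has a finitely supported representing law [4], and this covers all sequences near the Gaussian one. Define
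$$Z_i=s_i+w_ig,\qquad T=e+g,\qquad O=tg+\sum_{i=1}^m(s_i+u_i).\tag{3}$$
The cumulants of these $n=m+2$ variables can be computed without knowing $S$.

*A model with these cumulants.* Since $\sum_{i\in S}w_i=t$,
$$O=\sum_{i\in S}Z_i+\sum_{i\in S}u_i+\sum_{i\notin S}(s_i+u_i).$$
Fix distinct $\tau_1,\dots,\tau_{d-1}\in(1,2)$. For each $i\notin S$, replace the pair $(s_i,s_i+u_i)$ by
$$\Big(a+\sum_jh_j,\ \ b+\sum_j\tau_jh_j\Big),$$
using fresh independent sources with
$$\mathrm{Var}\,h_j=\frac1{(d-1)\tau_j},\qquad \mathrm{Var}\,a=1-\sum_j\mathrm{Var}\,h_j,\qquad \mathrm{Var}\,b=2-\frac{\sum_j\tau_j}{d-1}.$$
These variances are positive and reproduce the covariance matrix of the pair.

The $d$-th tensor powers of $(1,0)$, $(0,1)$ and the $(1,\tau_j)$ form a basis of the symmetric $d$-tensors on $\mathbb R^2$. So source cumulants of size $O(\eta)$ also reproduce the $d$-th cumulant tensor. We set the intermediate cumulants to zero. For small $\eta$, finitely supported laws with these cumulants exist, and they are non-Gaussian.

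We obtain a LiNGAM with hidden variables that agrees with (3) up to order $d$. In its diagram, $T$ and the $Z_i$ form a bidirected clique. The other edges are $Z_i\to O$ for $i\in S$ and $Z_i\leftrightarrow O$ for $i\notin S$. The paths $T\leftrightarrow Z_i\to O$ and $T\leftrightarrow Z_i\leftrightarrow O$ force any admissible set to be $\{Z_i:i\in S\}$. That set is admissible by Lemma A.1(3).

*Regularity.* Condition (R1) is immediate. Given $B$, condition (R2) depends only on the cumulants, so we check it using (3). Let $K$ be linked in $\mathcal G_W$. Every error other than that of $O$ equals its variable. If $O\in K$, a change of basis replaces $\epsilon^W_O$ by
$$O'=O-\sum_{i\in J}Z_i,\qquad J=\{i\in S:Z_i\in W\}\cup\{i:Z_i\in K\}.$$
Each coordinate now has a private source: $s_i$, $e$ or $u_1$. The only shared source is $g$, with coefficient $w_i$, $1$ or $t-\sum_{i\in J}w_i$.

By uniqueness, the last coefficient vanishes only if $J=S$. In that case all parents of $O$ lie in $W$, and no $Z_i$ with $i\notin S$ lies in $K$. Then $O$ has no bidirected neighbor in $K$, so $K=\{O\}$. Thus the covariance graph is always connected, and Lemma B.2 applies.

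There are at most $3^n$ pairs $(W,K)$. Choose the $d$-th source cumulants independently and uniformly from $20n^23^n$ equally spaced rationals in $(0,\eta]$. By the Schwartz–Zippel lemma and a union bound, the model is regular with probability at least $9/10$. The input has polynomial length and $c\le m+2$. The assumed algorithm therefore returns $S$ within the claimed time. □

### C.2 Proof of Theorem 6.2

Let $m=n-2$ and $S\subseteq\{Z_1,\dots,Z_m\}$. A hidden variable $g$ points to $O$ and to every $Z_i$. The members of $S$ point to $T$, and $T$ points to $O$ and to the other $Z_i$. Then $c_T=1$, and $S$ is the only admissible set.

The coefficient of $g$ in the residual of $x$ on $U$ is nonzero exactly when the partial covariance of $g$ and $x$ given $U$ is nonzero. For generic parameters, this holds whenever they are d-connected given $U$ [18]. Choose such parameters, also regular by Proposition 4.1.

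Every observed $x\ne T$ is adjacent to $g$. If $x=T$ and $U\ne S$, then $U$ omits a parent of $T$ or contains a child of $T$. Either opens a path to $g$. So every residual other than that of $T$ on $S$ contains $g$. By the Darmois–Skitovich theorem [6], two linear forms in independent sources that share a non-Gaussian source are dependent.

A test thus answers "dependent" unless one of its two residuals is that of $T$ on $S$. Choose $S$ uniformly, fix the algorithm's random choices, and consider the run in which all answers are "dependent". With $q$ tests, this run names at most $2q$ sets for $T$ and outputs one more. The algorithm fails for every other $S$. Its success probability is at most $(2q+1)/2^{n-2}$, so $q=\Omega(2^n)$. □
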